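\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bz}{\mathbf{z}}

\title{Protecting shared information in arbitrary networks: the transition from over- to under-investment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who share confidential documents and face a strategic attacker may spend too much or too little on security. De Witte, Frasca, Overvest and Timmer compared equilibrium and optimal investments on vertex-transitive networks, and conjectured that their conclusions hold more widely. We study their game, which has quadratic costs, on arbitrary connected networks of $n$ agents. In every equilibrium, pure or mixed, every agent over-invests when the sharing probability is close to zero and under-invests when it is close to one. If the attacker's cost coefficient satisfies $\omega\ge 3n$, the expected total investment passes from one regime to the other at a single probability, and each added edge lowers that probability. The constant $3$ cannot be reduced in this statement, and when $\omega=cn$ with $c<1$ there can be arbitrarily many transitions. Each individual agent has a single transition once $\omega\ge Cn^3$ for an absolute constant $C$, and this order is also optimal. For pure equilibria on vertex-transitive networks, we prove that the transition is unique with no additional condition. We also determine exactly when such an equilibrium exists, which corrects an earlier existence claim.
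\end{abstract}

\section{Introduction}

A document that has been passed to other people can be stolen from any of them. An agent who protects her system therefore also protects her contacts, and since she is not paid for this service she tends to provide too little of it. An attacker who chooses his target creates the opposite incentive. Protection then sends the attack elsewhere, and agents may overspend in order not to be the most attractive victim.

Both effects are well documented. Lelarge and Bolot~\cite{LB} quantify the inefficiency caused by free-riding in large random networks. Acemoglu, Malekian and Ozdaglar~\cite{AMO} show that a strategic attacker can cause over-investment in a contagion model, and Lou, Smith and Vorobeychik~\cite{LSV} find over-investment in games with several defenders. It is also known that a strategic attacker can rule out pure equilibria, as in the interdependent defense games of Chan, Ceyko and Ortiz~\cite{CCO}.

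The closest work to ours is by de Witte, Frasca, Overvest and Timmer~\cite{WFOT}, whose model contains both effects. Documents cross each edge of a network with probability $p$, and the attacker pays a quadratic cost, with coefficient $\omega$, for concentrating his attack. Their comparison theorem~\cite[Theorem~5]{WFOT} states that on a vertex-transitive network agents over-invest for small $p$ and under-invest for large $p$. It also gives a sufficient condition for the transition to be unique. From computations on three graphs with five nodes, the authors suggest that on general networks, too, the transition is unique and comes earlier when the network is denser. We know of no later work that settles these questions.

This paper extends the comparison to all connected networks and finds the ranges of $\omega$ in which those suggestions are valid. The regimes of small and large $p$ are present on every network, for every agent and in every equilibrium. If $\omega\ge3n$, where $n$ is the number of agents, the total investment has exactly one transition, and adding an edge makes it come strictly earlier. A hypothesis of this kind is needed. With $\omega=cn$, adding edges can restore over-investment if $2<c<3$, and the two regimes can alternate any number of times if $c<1$. For the investments of individual agents, the scale at which uniqueness becomes guaranteed is $n^3$. On vertex-transitive networks we remove the sufficient condition of~\cite{WFOT} altogether. There we also find that the pure equilibrium described in~\cite{WFOT} does not always exist, and we give the exact criterion.

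Section~\ref{sec:model} recalls the game and Section~\ref{sec:spread} collects facts on the spread of documents. Sections~\ref{sec:random} and~\ref{sec:strategic} treat random and strategic attacks. Section~\ref{sec:discussion} contains the main result, Theorem~\ref{thm:main}, and discusses its sharpness. Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Information dissemination and network game}\label{sec:model}

We use the model of~\cite{WFOT}. The agents are the nodes $V=\{1,\dots,n\}$, $n\ge2$, of a connected undirected graph $\G$.

\paragraph{Information dissemination model.}
Each agent owns one document. For each document, every edge is kept independently with probability $p\in[0,1]$, and the document reaches the connected component of its owner. Let $P_{ij}=P_{ji}$ be the probability that $i$ and $j$ lie in the same component, so that $P_{ii}=1$. On average, agent $i$ holds $D_i=\sum_jP_{ij}\in[1,n]$ documents. We write $\bar D$, $D_{\min}$ and $D_{\max}$ for the mean, minimum and maximum of the $D_i$.

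\paragraph{Defense model.}
Agent $i$ chooses $q_i\in[0,1]$ at cost $\frac\alpha2q_i^2$, where $\alpha\ge1$. An attack on her succeeds with probability $r_i=1-q_i$ and then reveals every document she holds. We call $v_i=D_ir_i$ her \emph{exposure} and write $\bar v$ for the mean exposure.

\paragraph{Attack model.}
One agent is attacked, according to a probability vector $\mathbf a$. A \emph{random} attack has $a_i=1/n$. A \emph{strategic} attacker observes $\bq$ and picks the probability vector that maximizes $\sum_i(a_iv_i-\frac\omega2a_i^2)$, where $\omega\ge1$.

\paragraph{Problem summary.}
The reward of agent $i$ and the social utility are
\[
\Pi_i=1-\sum_ja_jr_jP_{ij}-\frac\alpha2q_i^2,\qquad
S=\sum_i\Pi_i=n-\sum_ja_jv_j-\frac\alpha2\sum_jq_j^2 .
\]
The agents move first and anticipate $\mathbf a$. A \emph{social optimum} is a maximizer of $S$ on $[0,1]^n$. An \emph{equilibrium} is a Nash equilibrium, pure or mixed, of the game among the agents; if they randomize, the attacker sees the realized investments. Rewards are continuous and strategy sets are compact, so an equilibrium exists~\cite{Gli}.

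Superscripts $N,O$ stand for equilibrium and optimum, and $R,S$ for random and strategic attack. The letter $Q$ denotes expected total investment, as in $Q^{N,S}=\E\sum_iq_i^{N,S}$. Unless we say otherwise, a statement about these quantities holds for \emph{every} equilibrium and \emph{every} social optimum.

\section{Information dissemination}\label{sec:spread}

The following consequences of standard percolation theory take the place of vertex-transitivity.

\begin{proposition}[Connection probabilities]\label{prop:P}
\leavevmode
\begin{enumerate}
\item[(a)] The matrix $P$ is positive semidefinite.
\item[(b)] $P_{ij}D_i\le D_j$ for all $i,j$, and $D_{\max}^2\le n\bar D$.
\item[(c)] Each $P_{ij}$ is a nondecreasing polynomial in $p$, and $dD_i/dp\ge(1-p)^n$.
\item[(d)] If $p\le1/(2n)$, then $D_i\le2$ and $dD_i/dp\le4n$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) $P$ is the expectation of $\sum_C\one_C\one_C^\top$, where $C$ runs over the components.

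(b) Increasing events are positively correlated (Harris' inequality, see~\cite{Gri}), so $P_{jk}\ge P_{ji}P_{ik}$. Sum over $k$ for the first claim, and then over $j$ for the second.

(c) By Russo's formula~\cite{Gri}, $dP_{ij}/dp$ is the expected number of edges that are pivotal for the connection of $i$ and $j$. An edge $(i,j)$ is pivotal whenever all other edges at $i$ are absent.

(d) At most $n^k$ paths of length $k$ start at $i$, so $D_i\le\sum_{k\ge0}(np)^k\le2$. A pivotal edge lies on a path whose other edges are present, so $dD_i/dp\le\sum_kkn^kp^{k-1}\le4n$.
\end{proof}

Parts (a) and (b), and the monotonicity of $P$, remain true when each edge has its own probability. The same therefore holds for the results of Section~\ref{sec:strategic}. We shall use this freedom to add an edge gradually.

\begin{example}[Ring graph]\label{ex:ring}
Let $p<1$ and $L=1/(1-p)$. On a ring of $\ell$ nodes, inclusion--exclusion shows that every $D_i$ equals
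\[
D(\ell)=1+2\sum_{j=1}^{\ell-1}p^j-(\ell-1)p^\ell=2L-1-p^\ell(2L+\ell-1).
\]
\end{example}

\begin{example}[Complete graph]\label{ex:complete}
Consider $K_m$ with $m\to\infty$ and $mp\to\lambda$. If $\lambda<1$, then $D_i\to1/(1-\lambda)$ \cite[Theorem~1.1]{JL}. If $\lambda>1$, let $\gamma>0$ solve $\gamma=1-e^{-\lambda\gamma}$. With probability tending to one, the largest component has $(\gamma+o(1))m$ nodes and all others have $o(m)$ nodes~\cite{ER}. Hence $D_i/m\to\gamma^2$.
\end{example}

\section{Security under random attacks}\label{sec:random}

Random attacks serve as a benchmark and are already understood on all networks. By \cite[Theorems~1 and~2]{WFOT},
\[
q_i^{N,R}=\frac1{\alpha n},\qquad q_i^{O,R}=\frac{D_i}{\alpha n}.
\]
The first value is a strictly dominant strategy, so mixing creates no further equilibria. Thus $\alpha Q^{N,R}=1$ and $\alpha Q^{O,R}=\bar D$, and all agents under-invest when $p>0$.

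\section{Security under strategic attacks}\label{sec:strategic}

\subsection{Response of the attacker}

Write $x_+=\max\{x,0\}$. By \cite[Proposition~3]{WFOT}, the strategic attack is
\[
a_i=\frac{(v_i-\tau)_+}{\omega},\qquad\text{where $\tau$ is the unique solution of }\sum_j(v_j-\tau)_+=\omega .
\]
In particular $\tau\ge\bar v-\omega/n$, which gives $a_i\le1/n+D_i/\omega$. Moreover,
\begin{equation}\label{eq:full}
\text{if }\ \bar v-\min_jv_j<\frac\omega n,\quad\text{then }\ a_i=\frac1n+\frac{v_i-\bar v}\omega>0\ \text{ for all }i.
\end{equation}

Rewards have kinks where the set of targets changes, and they need not be concave. We therefore need a one-sided version of \cite[Proposition~4]{WFOT}. Let $A=\{j:v_j>\tau\}$ and $\bar A=\{j:v_j\ge\tau\}$. For a set $T$ containing $i$, put
\[
m_i(T)=a_i+\frac1\omega\Big(v_i-\frac{D_i}{|T|}\sum_{j\in T}P_{ij}r_j\Big),\qquad
s_i(T)=D_i\Big(2a_i-\frac1{|T|}\Big).
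\]
Let $m_i^+=m_i(\bar A)$ if $i\in A$, and $m_i^+=0$ otherwise. Let $m_i^-=m_i(A\cup\{i\})$ if $i\in\bar A$, and $m_i^-=0$ otherwise. Define $s_i^\pm$ in the same way.

\begin{proposition}[One-sided marginal rewards]\label{prop:marg}
The right and left derivatives of $\Pi_i$ with respect to $q_i$ are $m_i^+-\alpha q_i$ and $m_i^--\alpha q_i$. Those of $S$ are $s_i^+-\alpha q_i$ and $s_i^--\alpha q_i$. If $x$ lies in the support of the strategy of agent $i$ in an equilibrium, then
\begin{equation}\label{eq:foc}
\E_xm_i^+\le\alpha x,\qquad\text{and}\qquad\alpha x\le\E_xm_i^-\ \text{ if }x>0,
\end{equation}
where $\E_x$ averages over the other agents' investments with $q_i=x$.
\end{proposition}
\begin{proof}
Take $T=\bar A$ if $i\in A$ and $q_i$ increases. Take $T=A\cup\{i\}$ if $i\in\bar A$ and $q_i$ decreases. Let $\tau$ vary at rate $\partial\tau/\partial q_i=-D_i/|T|$. For a small change, $v_j-\tau$ stays nonnegative on $T$ and nonpositive off $T$, and its sum over $T$ stays equal to $\omega$. So this is the attacker's response. Hence $\partial a_j/\partial q_i=\frac{D_i}\omega(\frac1{|T|}-1_{j=i})$ for $j\in T$, and the other $a_j$ stay zero. In the remaining cases $\mathbf a$ does not change and $a_i=0$. Substitution gives the derivatives; for $S$ we use that $v_j=\tau+\omega a_j$ on $T$.

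By continuity, every point of the support is a best reply. Rewards are Lipschitz, so one-sided derivatives commute with $\E_x$. This proves~\eqref{eq:foc}, except for the first inequality at $x=1$. In that case $v_i=0$, so $m_i^+\le a_i\le\alpha$.
\end{proof}

\subsection{Investments under strategic attacks}

We begin with the cooperative problem. Set
\[
h_i=\frac\omega2+\frac{D_i^2}\alpha,\qquad H=\Big(\sum_j\frac1{h_j}\Big)^{-1},\qquad
\mu=H\sum_j\frac{D_j}{h_j},\qquad U=\sum_j\frac{(D_j-\mu)^2}{h_j}.
\]
The three theorems of this subsection are proved in the Appendix.

\begin{theorem}[Social optima on arbitrary networks]\label{thm:opt}
\leavevmode
\begin{enumerate}
\item[(a)] Every social optimum satisfies $\alpha Q^{O,S}\ge(1-\frac1{4\alpha})\bar D$.
\item[(b)] If $\bar D-D_{\min}<\omega/(2n)$, then the social optimum is unique and satisfies
\begin{equation}\label{eq:opt}
\frac{\alpha q_i}{D_i}=\frac1n+\frac{2(v_i-\bar v)}\omega=\frac{D_i-\mu+H}{h_i},\qquad\alpha Q^{O,S}=\mu+U.
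\end{equation}
\end{enumerate}
\end{theorem}

For the noncooperative problem, define
\[
\hat q_i=\min\Big\{1,\frac1{\alpha n}+\frac{2D_i}{\alpha\omega}\Big\},\qquad
B_{ij}=2D_i1_{j=i}-\frac{D_j+D_iP_{ij}}n,\qquad M=\alpha I+\frac B\omega .
\]
The off-diagonal entries of $B$ are negative, and its column sums are
\[
b_j=\sum_iP_{ij}\Big(1-\frac{D_i}n\Big)\ge0 .
\]
So $M$ is strictly diagonally dominant by columns, with positive diagonal and negative off-diagonal entries. Consequently $M$ is invertible and $M^{-1}$ has nonnegative entries.

\begin{theorem}[Equilibria on arbitrary networks]\label{thm:eq}
\leavevmode
\begin{enumerate}
\item[(a)] In every equilibrium, $q_i\le\hat q_i$ almost surely and $1\le\alpha Q^{N,S}\le1+n\bar D/\omega$.
\item[(b)] Suppose that $\bar D-D_i(1-\hat q_i)<\omega/n$ for all $i$, as happens when $\bar D<\omega/n$. Then the equilibrium is unique and pure, and it is the solution of
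\begin{equation}\label{eq:nash}
\alpha\bq=\frac1n\one+\frac1\omega B\br,\qquad\br=\one-\bq .
\end{equation}
\end{enumerate}
\end{theorem}

On large networks these formulas isolate the effect of heterogeneity. Let $\sigma^2=\frac1n\sum_i(D_i-\bar D)^2$.

\begin{corollary}[Large networks]\label{cor:large}
Fix $\alpha\ge1$ and $c>0$, and let $\omega=cn$. Consider networks and probabilities with $n\to\infty$, $D_{\max}=o(\sqrt n)$ and $\limsup(\bar D-D_{\min})<c/2$. For large $n$ the equilibrium is unique and pure, the optimum is unique, and
\[
\alpha Q^{N,S}\sim1+\frac{\bar D}c,\qquad\alpha Q^{O,S}\sim\bar D+\frac{2\sigma^2}c .
\]
\end{corollary}
\begin{proof}
Since $\max_iD_i\hat q_i\to0$, part (b) of both theorems applies. Summing~\eqref{eq:nash} gives $\alpha Q^{N,S}=1+\frac1\omega\sum_jb_jr_j$, and $b_jr_j\sim D_j$ uniformly in $j$. Also $h_j\sim\omega/2$ uniformly. Hence $\mu\sim\bar D$ and $U=\min_x\sum_j(D_j-x)^2/h_j=(1+o(1))2\sigma^2/c$.
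\end{proof}

When all $D_i$ are equal, pure equilibria can be described for all costs.

\begin{theorem}[Pure equilibria on homogeneous networks]\label{thm:hom}
Suppose that $D_i=D$ for all $i$, as on a vertex-transitive network, and let
\[
q^\circ=\frac{D(n-D)+\omega}{D(n-D)+\alpha n\omega}.
\]
If both inequalities
\begin{equation}\label{eq:nonex}
\alpha q^\circ>1\qquad\text{and}\qquad1-\frac Dn(1-q^\circ)-\frac\alpha2(q^\circ)^2<\frac1{2\alpha}
\end{equation}
hold, there is no pure equilibrium. Otherwise $q^\circ\one$ is the unique pure equilibrium.
\end{theorem}

\begin{example}[No pure equilibrium]
The value $q^\circ$ was found in \cite[Theorem~4]{WFOT}, where it is stated to be an equilibrium for all parameters. The concavity argument given there applies only while the set of targets is fixed. Take any vertex-transitive network with $n=24$, let $\alpha=6$ and $\omega=1$, and choose $p$ so that $D=12$. Then $q^\circ=145/288>1/2$, and each agent receives $(1+q^\circ)/2-3(q^\circ)^2<0$. Both inequalities in~\eqref{eq:nonex} hold. Indeed, an agent would do better by investing nothing.
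\end{example}

The next estimate, also proved in the Appendix, is the main step towards a unique transition. It says that where the two totals meet, the optimal one grows faster.

\begin{proposition}[Direction of crossing]\label{prop:cross}
Let $\omega\ge3n$, and let the edge probabilities be smooth nondecreasing functions of a parameter $t$. At any $t$ where $\bar D<5/2$, $d\bar D/dt>0$ and $Q^{N,S}=Q^{O,S}$, we have
\[
\alpha\frac{dQ^{N,S}}{dt}\le\frac n\omega\frac{d\bar D}{dt}<\alpha\frac{dQ^{O,S}}{dt}.
\]
\end{proposition}

\section{Discussion}\label{sec:discussion}

We can now compare the investment levels without any symmetry assumption.

\begin{theorem}[Investments in arbitrary networks]\label{thm:main}
Let $\G$ be a connected network with $n\ge2$ agents, and let $\alpha,\omega\ge1$.
\begin{enumerate}
\item $Q^{O,S}\ge(1-\frac1{4\alpha})Q^{O,R}$. If all $D_i$ are equal, then $\bq^{O,S}=\bq^{O,R}$.
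\item $Q^{N,S}\ge Q^{N,R}$.
\item There are $0<p_-\le p_+<1$ such that, almost surely and for every agent $i$, $q_i^{N,S}>q_i^{O,S}$ if $p<p_-$ and $q_i^{N,S}<q_i^{O,S}$ if $p>p_+$.
\item If $\omega\ge3n$, there is $p^*(\G)\in(0,1)$ such that $Q^{N,S}-Q^{O,S}$ is positive for $p<p^*$, zero for $p=p^*$ and negative for $p>p^*$. Adding an edge to $\G$ strictly decreases $p^*$.
\item There is an absolute constant $C$ such that, if $\omega\ge Cn^3$, the equilibrium is unique and pure for all $p$, and each agent has exactly one $p_i^*$ with $q_i^{N,S}=q_i^{O,S}$. She over-invests below $p_i^*$ and under-invests above it.
\item If $\G$ is vertex-transitive, then for all $\alpha,\omega\ge1$ exactly one $p^*\in(0,1)$ satisfies
\[
D(n-D)(\alpha n-D)=\alpha n\omega(D-1).
\]
For $p\ge p^*$ the pure equilibrium exists. It is socially optimal at $p^*$ and under-invests for $p>p^*$. For $p<p^*$ it over-invests whenever it exists.
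\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Items 1 and 2} follow from Theorems~\ref{thm:opt} and~\ref{thm:eq}(a).

\emph{Item 3.} At $p=0$ and $p=1$ all $D_i$ are equal, so the optimum is unique, with entries $1/(\alpha n)$ and $1/\alpha$ respectively. Since $S$ is continuous in $(p,\bq)$, all optima converge to these values as $p\to0$ and $p\to1$. For equilibria we look at extreme points of the supports, as is customary in games with complementarities~\cite{MR}.

Let $p$ be so small that $D_iP_{ij}/D_j\le1/2$ whenever $i\ne j$. Choose an agent $i$ and a point $x$ of her support that maximize $D_i(1-x)$. When $q_i=x$, her exposure is almost surely the largest. So $i\in A$ and $a_i\ge1/k$, where $k=|\bar A|$. Since $v_i\ge1-x$,
\[
m_i^+\ge\frac1k+\Big(1-\frac1k\Big)\frac{1-x}{2\omega}\ge\frac1n+\frac{1-x}{4\omega}.
\]
By~\eqref{eq:foc}, $x\ge x_0$, where $x_0>1/(\alpha n)$ solves $\alpha x_0=\frac1n+\frac{1-x_0}{4\omega}$. Every support point $x'$ of every agent then satisfies $1-x'\le D_{\max}(1-x_0)$. As $D_{\max}\to1$ when $p\to0$, over-investment follows.

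Next let $\pi=\min_{j,k}P_{jk}$, and choose $i$ and $x$ that minimize $D_i(1-x)$. Almost surely $a_i\le1/n$ and $D_iP_{ij}r_j\ge\pi^2v_j\ge\pi^2v_i$ for all $j$. Hence~\eqref{eq:foc} gives $\alpha x\le1/n+n(1-\pi^2)/\omega$. Every support point $x'$ satisfies $1-x'\ge\pi(1-x)$. As $p\to1$ we have $\pi\to1$, so $x'\le1/(\alpha n)+o(1)$ uniformly over equilibria. Under-investment follows.

\emph{Item 4.} Let $\Gamma=Q^{N,S}-Q^{O,S}$. If $\bar D>12/5$, Theorems~\ref{thm:opt}(a) and~\ref{thm:eq}(a) give
\begin{equation}\label{eq:far}
\alpha Q^{N,S}\le1+\frac{\bar D}3<\frac34\bar D\le\alpha Q^{O,S}.
\end{equation}
On the interval of $p$ where $\bar D<5/2$, part (b) of both theorems applies, so $\Gamma$ is single-valued and smooth. By item~3, $\Gamma$ is positive at $p=0$ and negative at $p=1$. Together with~\eqref{eq:far}, this shows that $\Gamma$ has a zero in the interval and that all zeros lie in $(0,1)$. By Propositions~\ref{prop:P}(c) and~\ref{prop:cross}, its derivative is negative at each zero. So the zero is unique and the signs are as stated.

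Now fix $p=p^*(\G)$ and give a new edge $(i,j)$ probability $t\in[0,p]$. Then $dP_{ij}/dt=1-P_{ij}|_{t=0}>0$, so $d\bar D/dt>0$. We have $\Gamma=0$ at $t=0$, and Proposition~\ref{prop:cross} and~\eqref{eq:far} give $\Gamma<0$ for all $t>0$. Taking $t=p$ shows that the threshold of the larger network is below $p^*(\G)$.

\emph{Item 5.} Let $C\ge12$. Then $\bar D\le n<\omega/(2n)$, so \eqref{eq:opt} and~\eqref{eq:nash} hold for all $p$. Dropping the superscript $S$, we obtain
\begin{equation}\label{eq:phi}
\phi_i:=\alpha(q_i^N-q_i^O)=-\frac{D_i-1}n+\frac{(B\br^N)_i+2D_i(\bar v^O-v_i^O)}\omega .
\end{equation}
The last numerator is at most $2D_i+2nD_i\le3nD_i$. Since $D_i\ge1+p$, at a zero of $\phi_i$ we have $p/2\le1-1/D_i\le3n^2/\omega$, and so $p\le1/(2n)$.

Denote $d/dp$ by a dot. At such a zero, Proposition~\ref{prop:P} gives $D_j\le2$ and $1/2\le\dot D_j\le4n$ for all $j$. In the maximum norm, $\|B\|=O(1)$ and $\|\dot B\|=O(n)$, with absolute constants. Differentiating \eqref{eq:opt} and~\eqref{eq:nash} shows that both $\bq^O$ and $\bq^N$ satisfy $\|\dot\bq\|\le4+O(n+\|\dot\bq\|)/\omega$. For large $C$ both derivatives are therefore $O(1)$, and
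\[
\dot\phi_i\le-\frac1{2n}+O\Big(\frac n\omega\Big)<0 .
\]
As $\phi_i(0)>0>\phi_i(1)$ by item~3, there is exactly one zero.

\emph{Item 6.} The difference $q^\circ-D/(\alpha n)$ has the sign of
\[
D(n-D)(\alpha n-D)-\alpha n\omega(D-1),
\]
which is positive at $D=1$. On $(1,n]$, the function $\frac D{D-1}(n-D)(\alpha n-D)$ decreases strictly from $+\infty$ to $0$. Since $D$ increases strictly with $p$, the sign changes exactly once. For $p\ge p^*$ we have $\alpha q^\circ\le D/n\le1$, so Theorem~\ref{thm:hom} gives existence.
\end{proof}

Item 6 removes the condition $2(n-D)D\ge(n-2D)(\alpha n-1)$ of \cite[Theorem~5]{WFOT}. In contrast, the conditions in items 4 and 5 cannot be removed. The following result is proved in the Appendix.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $\alpha\ge1$. Each of the following occurs on connected networks with arbitrarily large $n$, at probabilities where the equilibrium is unique and pure and the optimum is unique.
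\begin{enumerate}
\item[(a)] Let $0<c<1$, $\omega=cn$ and $J\ge1$. The sign of $Q^{N,S}-Q^{O,S}$ alternates along $2J$ increasing values of $p$.
\item[(b)] Let $2<c<3$ and $\omega=cn$. For some $p$ and two networks $\G\subset\G'$ on the same nodes, $Q^{N,S}<Q^{O,S}$ on $\G$ and $Q^{N,S}>Q^{O,S}$ on $\G'$.
\item[(c)] Let $\omega=\varepsilon n^3$, where $\varepsilon>0$ is a sufficiently small constant. For some agent, $q_i^{N,S}-q_i^{O,S}$ changes sign at least three times as $p$ increases.
\end{enumerate}
\end{theorem}

Corollary~\ref{cor:large} explains (a) and (b). Within its range, the equilibrium total responds only to the mean number of shared documents, whereas the optimal total also responds to the variance. This variance vanishes on vertex-transitive networks. On other networks it can fall when edges are added, and it can overtake the mean and be overtaken by it repeatedly as $p$ grows.

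\section{Conclusion}\label{sec:conclusion}

Over-investment under rare sharing and under-investment under almost certain sharing occur on every connected network. What happens in between depends on the cost of targeting. A single transition is guaranteed for the total investment when $\omega\ge3n$ and for each agent when $\omega\ge Cn^3$, and both orders of magnitude are necessary.

Two questions remain open. The constant $3$ is optimal for item~4 as a whole, but for uniqueness alone we have only placed the best constant between $1$ and $3$. On vertex-transitive networks with $\omega<3n$, we have not shown that mixed equilibria obey the threshold of item~6.

\appendix

\section{Proof of Theorem~\ref{thm:opt}}

Let $\bq$ be a social optimum and put $y_i=\alpha q_i/D_i$. We first derive the optimality conditions and then prove the two parts.

\textbf{Step 1: optimality conditions.} If $i\notin A$, then $s_i^-\le0$, so $q_i=0$. If $i\in A$, then $s_i^+\le\alpha q_i$. This follows from Proposition~\ref{prop:marg} when $q_i<1$. When $q_i=1$, the exposure $v_i=0$ is the smallest, so $a_i\le1/n$ and $s_i^+\le D_i/n\le\alpha$. Thus $y_i\ge2a_i-1/|\bar A|$ on $A$, and summing gives $\sum_iy_i\ge1$.

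In particular some $y_i$ is positive. For every such $i$, the left derivative gives $y_i\le2a_i-1/|A|$. This forces $\bar A=A$, and therefore
\begin{equation}\label{eq:y}
y_i=\big(2a_i-1/|A|\big)_+\qquad\text{for all }i\in V.
\end{equation}

\textbf{Step 2: part (a).} By~\eqref{eq:y}, $y_i$ is a nondecreasing function of $v_i$. Chebyshev's sum inequality gives $\sum_iy_iv_i\ge\bar v\sum_iy_i\ge\bar v$. Since $y_iv_i=\alpha q_i(1-q_i)$ and $\bar v=\bar D-\frac1n\sum_iD_iq_i$, we get
\[
\alpha Q^{O,S}\ge\bar D+\sum_i\Big(\alpha q_i^2-\frac{D_iq_i}n\Big)\ge\bar D-\sum_i\frac{D_i^2}{4\alpha n^2}\ge\Big(1-\frac1{4\alpha}\Big)\bar D .
\]

\textbf{Step 3: part (b).} Let $i$ have the smallest exposure. If $q_i=0$, then $\bar v-v_i\le\bar D-D_{\min}<\omega/(2n)$. By~\eqref{eq:full}, $A=V$ and $a_i>1/(2n)$, which contradicts~\eqref{eq:y}. So $y_i>0$, and hence all $y_j$ are positive.

It follows that $A=V$ and $y_j=2a_j-1/n$. This is the first equality in~\eqref{eq:opt}, and it gives $\sum_jy_j=1$. Substituting $v_j=D_j-D_j^2y_j/\alpha$ yields $y_j=(D_j-\theta)/h_j$, where $\theta=\bar v-\omega/(2n)$. The condition $\sum_jy_j=1$ determines $\theta=\mu-H$, so the optimum is unique. Finally,
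\begin{equation}\label{eq:center}
\sum_j\frac{D_j-\mu}{h_j}=0,
\end{equation}
and so $\alpha Q^{O,S}=\sum_jD_jy_j=\mu+U$. \qed

\section{Proof of Theorem~\ref{thm:eq}}

\textbf{Part (a).} We have $m_i^-\le a_i+D_i/\omega$. By~\eqref{eq:foc}, each support point $x$ of agent $i$ satisfies $\alpha x\le\E_xa_i+D_i/\omega$; this is trivial for $x=0$. Since $a_i\le1/n+D_i/\omega$, we get $x\le\hat q_i$. Averaging over $x$ and summing over $i$ gives $\alpha Q^{N,S}\le1+n\bar D/\omega$.

By Proposition~\ref{prop:P}(b), $D_iP_{ij}r_j\le v_j$. Hence, at every profile,
\[
\sum_im_i^+\ge1+\frac1\omega\sum_{i\in A}\Big(v_i-\frac1{|\bar A|}\sum_{j\in\bar A}v_j\Big)\ge1,
\]
because the mean exposure over $A$ is at least that over $\bar A$. The first inequality in~\eqref{eq:foc} now gives $\alpha Q^{N,S}\ge1$.

\textbf{Part (b).} The hypothesis of~\eqref{eq:full} holds throughout $\prod_i[0,\hat q_i]$, and this box carries every equilibrium. On it,
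\[
m_i^+=m_i^-=m_i(V)=\frac1n+\frac{(B\br)_i}\omega .
\]
If $q_i=0$, then $m_i(V)\ge a_i>0$, so $0$ is not a support point. Every support point therefore solves $\alpha x=\E_xm_i(V)$. The right side decreases in $x$ because $B_{ii}>0$, so each support is a single point. The equilibrium thus solves~\eqref{eq:nash}, which has only one solution because $M$ is invertible. \qed

\section{Proof of Theorem~\ref{thm:hom}}

\textbf{Step 1: every agent is a target.} Let $\bq$ be a pure equilibrium. An agent with $q_i=0$ would have the largest exposure, so $m_i^+\ge a_i>0$, contrary to~\eqref{eq:foc}. Hence all $q_i$ are positive. Then all $m_i^-$ are positive, so $\bar A=V$.

Suppose that $Z=V\setminus A$ is not empty. The $r_j$ have a common value $\rho\ge0$ on $Z$ and exceed $\rho$ on $A$. For $i\in A$, \eqref{eq:foc} gives $m_i(V)\le m_i(A)$. This says that the mean of $P_{ij}r_j$ over $j\in A$ is at most its mean over $V$, and hence at most its mean over $Z$. As $P_{ii}=1$, we obtain
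\[
\frac\rho{|A|}\sum_{j\in A}P_{ij}<\frac1{|A|}\sum_{j\in A}P_{ij}r_j\le\frac\rho{|Z|}\sum_{j\in Z}P_{ij}.
\]
So the mean of $P_{ij}$ over $j\in A$ is less than its overall mean $D/n$. Summing over $i\in A$ gives $\one_A^\top P\one_A<|A|^2D/n$. But for $\mathbf w=\one_A-\frac{|A|}n\one$, Proposition~\ref{prop:P}(a) gives
\[
0\le\mathbf w^\top P\mathbf w=\one_A^\top P\one_A-|A|^2D/n,
\]
a contradiction. Hence $A=V$ and $\bq$ solves~\eqref{eq:nash}. Since $B\one=\frac{D(n-D)}n\one$, the unique solution is $q^\circ\one$.

\textbf{Step 2: deviations.} Let agent $i$ play $x$ while the others play $q^\circ$. On the interval
\[
q^\circ-\frac\omega D\le x\le q^\circ+\frac\omega{(n-1)D},
\]
her reward is a strictly concave quadratic with its maximum at $q^\circ$. The maximum value is the left side of the second inequality in~\eqref{eq:nonex}. To the right of this interval $a_i=0$ and the reward decreases. To the left, $a_i=1$ and the reward is $x-\alpha x^2/2$.

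A profitable deviation must therefore lie to the left. It can exist only if $x-\alpha x^2/2$ is not increasing there, which requires $1/\alpha<q^\circ$, and it earns at most $1/(2\alpha)$. So~\eqref{eq:nonex} holds. Conversely, assume~\eqref{eq:nonex} and take $x=1/\alpha<q^\circ$. Then all $r_j\le1-x$, so the reward is at least $x-\alpha x^2/2=1/(2\alpha)$, and the deviation is profitable. \qed

\section{Proof of Proposition~\ref{prop:cross}}

Since $\bar D<5/2$ and $\omega\ge3n$, formulas \eqref{eq:opt} and~\eqref{eq:nash} hold near $t$. Dots denote $d/dt$. All $\dot P_{ij}$ and $\dot D_i$ are nonnegative.

\textbf{Step 1: the equilibrium.} Differentiating~\eqref{eq:nash} gives $M\dot\bq=\dot B\br/\omega$. Let $\bz^\top=\alpha\one^\top M^{-1}$, so that $\alpha\dot Q^{N,S}=\bz^\top\dot B\br/\omega$. From $M^{-1}\ge0$ and $\one^\top M\ge\alpha\one^\top$ we get $0\le z_i\le1$.

Let $\bar z$ be the mean of the $z_i$. The identity $\bz^\top M\one=\alpha n$ reads $\alpha n(1-\bar z)=\bz^\top B\one/\omega$. Moreover,
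\[
(B\one)_i=2D_i-\bar D-D_i^2/n\le2D_i-\min\{\bar D,2\},
\]
and this upper bound is nonnegative. Therefore
\[
\alpha n(1-\bar z)\le\frac n\omega\big(2\bar D-\min\{\bar D,2\}\big)\le\frac{3n}\omega\le1,
\]
so $\bar z\ge1-1/n$. Next, $(P\br)_i\ge r_i$ and $\dot P\ge0$ give
\[
(\dot B\br)_i\le\Big(2-\frac1n\Big)\dot D_ir_i-\frac1n\sum_j\dot D_jr_j .
\]
It follows that
\[
\bz^\top\dot B\br\le\sum_i\dot D_ir_i\Big(\Big(2-\frac1n\Big)z_i-\bar z\Big)\le\sum_i\dot D_i,
\]
which is the first inequality of the proposition.

\textbf{Step 2: location of the crossing.} Let $h=\omega/2+\mu^2/\alpha$. By~\eqref{eq:center},
\[
\bar D-\mu=\frac1n\sum_j(D_j-\mu)\frac{h_j-h}{h_j}=\sum_j\frac{(D_j-\mu)^2}{h_j}\cdot\frac{D_j+\mu}{\alpha n}\le2U .
\]
Since the totals are equal, Theorem~\ref{thm:eq}(a) gives $\mu+U\le1+\bar D/3\le1+(\mu+2U)/3$. Hence $\mu\le3/2$.

\textbf{Step 3: the optimum.} Now let $\bq$ be the optimum, and write $y_i=\alpha q_i/D_i=(D_i-\theta)/h_i$ with $\theta=\mu-H$. Then $\dot y_i=((1-2q_i)\dot D_i-\dot\theta)/h_i$ and $\sum_i\dot y_i=0$. Using~\eqref{eq:center} to eliminate $\dot\theta$, we find
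\[
\alpha\dot Q^{O,S}=\sum_iy_i\dot D_i+\sum_i(D_i-\mu)\dot y_i=\sum_i\dot D_i\,\frac{H+2(1-q_i)(D_i-\mu)}{h_i}.
\]
It suffices to show that each fraction exceeds $1/\omega$, that is,
\begin{equation}\label{eq:key}
H+2(1-q_i)(D_i-\mu)>\frac12+\frac{D_i^2}{\alpha\omega}.
\end{equation}
Note that $H\ge\frac1n\min_jh_j\ge\frac32+\frac1{\alpha n}$.

If $D_i\ge\mu$, the left side of~\eqref{eq:key} exceeds $\frac32$. By Proposition~\ref{prop:P}(b), the right side is at most $\frac12+\bar D/3<\frac32$.

If $D_i<\mu$, then $1\le D_i<\mu\le\frac32$ by Step~2. The left side is then at least $\frac12+\frac1{\alpha n}$, while the right side is at most $\frac12+\frac3{4\alpha n}$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

\textbf{Part (a): rings with a common node.} Let $t$ be a large integer and set
\[
n=t^{12J+12},\qquad\ell_k=t^{6k},\qquad d_k=t^{4(J-k)+5},\qquad w_k=d_k\ell_k=t^{4J+2k+5}.
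\]
Note that $w_J=o(\sqrt n)$ and $w_k^3/n=t^{6k+3}$. The network consists of rings that share one node $o$ and are otherwise disjoint. For $k=1,\dots,J$ there are $d_k$ rings of length $\ell_k$, and one further ring contains all remaining nodes. We take $p=1-1/L$, where $L$ runs through the $2J$ values
\[
t^4<t^6<t^{10}<t^{12}<\dots<t^{6J-2}<t^{6J}.
\]
By Example~\ref{ex:ring},
\begin{equation}\label{eq:hub}
D_o\le2L+\sum_{j=1}^Jd_j\min\{\ell_j,2L\}=O(w_J).
\end{equation}
Since $L\le\ell_J$, we also have $D_o\ge d_J\sum_{j=1}^{L-1}p^j\ge d_J(L-1)/e\ge10L$.

Let $i$ lie on a ring of length $\ell$. Every path that leaves this ring passes through $o$, so $D_i=D(\ell)+P_{io}(D_o-D(\ell))$. Thus $\delta_i=D_i-(2L-1)$ satisfies
\[
\delta_i=P_{io}(D_o-D(\ell))-p^\ell(2L+\ell-1).
\]
We have $D(\ell)\le2L$, $P_{io}\ge p^{\ell/2}$ and $p^{\ell/2}(2L+\ell)\le2L+\ell e^{-\ell/(2L)}\le3L$. Hence
\[
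\tfrac12P_{io}D_o\le P_{io}(D_o-5L)\le\delta_i\le P_{io}D_o .
\]
So the $\delta_i$ are nonnegative, and their mean is at most $D_o^2/n=o(1)$. Consequently $\bar D\sim2L$, $\bar D-D_{\min}\to0$, $D_{\max}=o(\sqrt n)$ and $\sigma^2=\frac1n\sum_i\delta_i^2-o(1)$. Corollary~\ref{cor:large} gives
\[
\alpha Q^{N,S}\sim\frac{2L}c,\qquad\alpha Q^{O,S}\sim2L+\frac{2\sigma^2}c .
\]

Let $L=t^{6k+4}$ with $0\le k<J$. Then $d_j\ell_j\le w_k$ for $j\le k$ and $d_jL\le w_k$ for $j>k$, so \eqref{eq:hub} gives $D_o=O(w_k)$. Hence $\sigma^2\le D_o^3/n=O(t^{6k+3})=o(L)$. As $c<1$, we get $Q^{N,S}>Q^{O,S}$ for large $t$.

Let $L=t^{6k}$ with $1\le k\le J$. The rings of length $\ell_k=L$ contain at least $w_k/2$ nodes, each with $P_{io}\ge p^{L/2}\ge1/2$. So $D_o\ge w_k/4$, and these nodes have $\delta_i\ge w_k/16$. Hence $\sigma^2\ge t^3L/512-o(1)$, and $Q^{N,S}<Q^{O,S}$ for large $t$.

\medskip
\textbf{Part (b): two groups.} Split $V$ into $V_1$ and $V_2$, with $|V_2|=\lfloor\eta n\rfloor$ for a small $\eta>0$. In $\G$, the set $V_1$ is a clique, $V_2$ is a path, and a single edge joins them. In $\G'$ the set $V_2$ is completed to a clique. For $d>1$ let $p=\lambda/n$, where $(1-\eta)\lambda=1-1/d$.

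The joining edge changes each $D_i$ by $O(p)$. By Example~\ref{ex:complete}, $D_i\to d$ uniformly on $V_1$. On $V_2$, uniformly, $D_i\to1$ in $\G$ and $D_i\to u(d):=1/(1-\eta\lambda)$ in $\G'$. If $u(d)<d<1+c/2$, Corollary~\ref{cor:large} shows that $c\alpha(Q^{N,S}-Q^{O,S})$ tends to $f(d,1)$ on $\G$ and to $f(d,u(d))$ on $\G'$, where
\[
f(d,u)=c-(c-1)\big((1-\eta)d+\eta u\big)-2\eta(1-\eta)(d-u)^2 .
\]
The function $f(\cdot,1)$ is strictly decreasing on $[1,\infty)$ and has a root $d_\eta$ there. As $\eta\to0$, we have $u(d_\eta)\to1$ and $d_\eta\to c/(c-1)$, which is less than $1+c/2$ because $c>2$. Moreover, uniformly for $1\le u\le u(d_\eta)$,
\[
\frac1\eta\frac{\partial f}{\partial u}(d_\eta,u)=4(1-\eta)(d_\eta-u)-(c-1)\longrightarrow\frac4{c-1}-(c-1),
\]
and the limit is positive because $c<3$. So $f(d_\eta,u(d_\eta))>0$ for small $\eta$. Fix such an $\eta$ and take $d$ slightly above $d_\eta$. Then $f(d,1)<0<f(d,u(d))$, as required.

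\medskip
\textbf{Part (c): a clique with a tail.} Attach a path of two new nodes to $K_{n-2}$, and let $i$ be its free end. Then $D_i=1+p+p^2D'$, where $D'$ is the expected number of documents of a node in $K_{n-2}$ alone. For large $n$ we have $\bar D<\omega/(2n)$, so \eqref{eq:opt}, \eqref{eq:nash} and~\eqref{eq:phi} hold for all $p$. They give $q_j^N=O(1/n)$ and $\alpha q_j^O=D_j/n+o(1)$, uniformly in $j$. For $p=O(1/n)$, formula~\eqref{eq:phi} becomes
\[
\phi_i=-\frac{p+p^2D'}n+\frac{2\bar v^O-\bar v^N+O(1)}{\varepsilon n^3}.
\]
At $p=1/(2n)$ all $D_j\le2$, so $\phi_i\le-1/(2n^2)+O(n^{-3})<0$.

Now fix $\lambda>1$ so close to $1$ that $\gamma^2<1/2$ in Example~\ref{ex:complete}, and let $p=\lambda/n$. Then $\bar v^N\sim\gamma^2n$ and $\bar v^O\sim\gamma^2(1-\gamma^2/\alpha)n$. Hence
\[
n^2\phi_i\longrightarrow-\lambda-\lambda^2\gamma^2+\frac{\gamma^2(1-2\gamma^2/\alpha)}\varepsilon,
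\]
which is positive for small $\varepsilon$. With item~3 of Theorem~\ref{thm:main}, the signs of $\phi_i$ at $p=0,\ \frac1{2n},\ \frac\lambda n,\ 1$ are $+,-,+,-$. \qed

\end{document}
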